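# Sharp Gaussian Equivalence in the Hidden Manifold Model with Dependent Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of learning in the *hidden manifold model* rests on a central limit theorem for the preactivations. For latent vectors of dimension $D$ with independent blocks of size $m$, Bae and Jeong gave marginal Berry–Esseen bounds, with rate at best $(m/D)^{1/6}$ for the student. We prove a joint bound with the optimal rate $(m/D)^{1/2}$. It follows from a stronger equivalence that holds for every block size. For $N\ge D$ random features, the nonlinear part of the student preactivation acts as independent Gaussian noise, with error $m^{1/4}\sqrt N/D$, simultaneously for all delocalized weights. At proportional width the error is $D^{-1/4}$ even when no two coordinates are independent. An explicit example shows that these rates are attained.

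## I. Introduction

Statistical physics describes on-line learning through a small number of order parameters [1]. Their equations close because the teacher and student preactivations are jointly Gaussian. This is automatic for Gaussian inputs, but for structured inputs it has to be proved.

The hidden manifold model [2] generates structured inputs by applying a nonlinear feature map to a latent vector. Gaussianity of its preactivations is called the *Gaussian equivalence property*. For Gaussian latent vectors it was proved in [3–5]. In particular, Hu and Lu [4] obtained an error $\mathrm{polylog}(N)/\sqrt N$ for smooth odd nonlinearities at proportional width. Dandi et al. [6] treated Gaussian mixtures by conditioning on the component, and Wen et al. [7] studied quadratic width. These arguments all rely on Gaussian analysis in the latent variable.

Other works allow non-Gaussian data but have no nonlinear feature map. Gheissari and Jagannath [8] proved universality of stochastic gradient descent (SGD) for mixtures of product measures, and [9] covers linear models with block dependence. The closest work to ours is that of Bae and Jeong [10], who combined the feature map with block-dependent latent vectors.

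We ask how far the latent law can be relaxed, and what the exact error is. We obtain three results.

- The nonlinear part of the student preactivation can be replaced by independent Gaussian noise at every block size, including $m=D$. The bound is uniform over delocalized weights, which may therefore depend on the features and on training data.
- For standardized inputs, the preactivations are jointly Gaussian up to an error $(m/D)^{\beta/2}$, where $\beta\le1$ is the block exponent of [10].
- Both rates are optimal. For $m\ge3$, the worst-case threshold for the replacement is the width $N\asymp D^2/\sqrt m$.

Section II recalls the model and the earlier bounds. Section III gives our setting, Section IV states the theorems, and Section V derives the upper bounds. Section VI discusses an extension and the limitations, and Section VII concludes. The appendices contain the standard tools, the correlation estimates and the lower bounds.

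## II. Background

### A. Hidden Manifold Model

Let $C\in\mathbb R^D$ be the latent vector, and let $F\in\mathbb R^{D\times N}$ be the feature matrix, with columns $F_i$. For student weights $W\in\mathbb R^{K\times N}$ and teacher weights $\widetilde W\in\mathbb R^{M\times D}$, the preactivations are
$$
U=\frac{F^\top C}{\sqrt D},\qquad \lambda=\frac{Wf(U)}{\sqrt N},\qquad \nu=\frac{\widetilde WC}{\sqrt D},
$$
where $f$ acts entrywise. We write $S=WF^\top/\sqrt N$ and $\Omega=WW^\top/N$. For a standard normal $Z_0$, set
$$
b=\mathbb E[Z_0f(Z_0)],\qquad s^2=\mathbb E f(Z_0)^2-b^2 .
$$

### B. The Gaussian Equivalence Property

For standard Gaussian $C$ and odd $f$, the property states that $(\lambda,\nu)$ is approximately Gaussian, with
$$
\mathbb E\,\lambda\lambda^\top\approx b^2SS^\top/D+s^2\Omega. \tag{1}
$$

Bae and Jeong [10] let $C$ have independent blocks of size at most $m$, each contributing a variance $O((m/D)^\beta)$. They bound the Kolmogorov distance of one coordinate of $U$ or $\nu$ from a normal law by $O((m/D)^{3\beta/2-1})$. For one coordinate of $\lambda$, their Appendix C states a bound with exponent $1/6$ in the best case $\beta=1$.

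That last derivation splits $\lambda$ into a linear part and a remainder, and takes the variance of the remainder to vanish with $m/D$. However, the remainder supplies the term $s^2\Omega$ in (1), so it is of order one even for Gaussian inputs. It needs a central limit theorem of its own, and proving one is our main task.

## III. Method

### A. Block-dependent Input Setting

**Assumption 1.** The vector $C$ is centered. Its coordinates split into independent blocks $\mathcal B$ of size at most $m$, where $1\le m\le D$. For every $u\in\mathbb R^D$,
$$
\|u\cdot C\|_{L^8}\le\kappa|u| .
$$

For $m=D$, no independence is required. We write $\Sigma=\mathbb E\,CC^\top$, and $C_{\mathcal B}\in\mathbb R^D$ for $C$ with the coordinates outside $\mathcal B$ set to zero.

The assumption covers the block Gaussian mixtures of [10] when the block covariances are bounded and the mixing weights are bounded below. In that case the linear forms of each component have bounded second moments, so the blocks are uniformly sub-Gaussian.

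### B. Features, Weights and Distance

**Assumption 2.** The columns $F_i$ are independent, uniform on the sphere $\mathbb S$ of radius $\sqrt D$, and independent of $C$. The function $f$ is odd, Lipschitz and not linear.

This is the normalized Gaussian design of [10, Appendix D]. Both $\tanh$ and hardtanh are allowed.

For $B\ge1$, let $\mathcal W_B$ be the set of matrices $W$ such that every $w$ in the row space of $W$ satisfies $\|w\|_\infty\le B|w|/\sqrt N$. For example, bounded entries and $\Omega\succeq cI$ give $B=O(1)$. The teacher weights are unrestricted.

We measure errors by
$$
d_k(X,X')=\sup_A|P(X\in A)-P(X'\in A)|,
$$
where $A$ ranges over intersections of $k$ closed half-spaces. Thus $d_1$ controls the Kolmogorov distance of every linear combination, and $d_{K+M}$ controls the joint distribution function of $(\lambda,\nu)$. Inside $d_k$, the matrices $F,W,\widetilde W$ are held fixed.

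### C. Comparison Model

Let $\rho=|C|/\sqrt D$, and let $\zeta$ be one coordinate of a uniform point of $\mathbb S$. Define
$$
b_\rho=\rho^{-1}\mathbb E_\zeta[\zeta f(\rho\zeta)],\qquad s_\rho^2=\mathbb E_\zeta f(\rho\zeta)^2-\rho^2b_\rho^2,
$$
with $b_0=0$. With $Z\sim\mathcal N(0,I_K)$ independent of $C$, set
$$
\lambda^{\rm lin}=b_\rho\,\frac{SC}{\sqrt D}+s_\rho\,\Omega^{1/2}Z .
$$
This keeps the linear part of $\lambda$ and replaces the rest by noise.

Fix a compact interval $J\subset(0,\infty)$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa,f,J,K,M,k$.

## IV. Results

### A. Equivalence at Every Block Size

**Theorem 1.** Under Assumptions 1 and 2, for all $N,D,m,B$,
$$
\mathbb E_F\sup_{W\in\mathcal W_B,\ \widetilde W}d_k\big((\lambda,\nu),(\lambda^{\rm lin},\nu)\big)\lesssim\varepsilon+P(\rho\notin J), \tag{2}
$$
where
$$
\varepsilon=B\left(\frac1{\sqrt N}+\frac{m^{1/4}\sqrt{N+D}}{D}\right).
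$$

The last term in (2) vanishes for inputs of norm $\sqrt D$ if $1\in J$. For $N\asymp D$ and $B=O(1)$, we have $\varepsilon\asymp m^{1/4}D^{-1/2}\le D^{-1/4}$.

The supremum is inside the expectation, so the weights may be chosen after $F$ is seen. Taking columns of $F$ as teacher rows includes any fixed number of the $U_i$ in the joint law.

### B. Joint Gaussianity

Define
$$
\Theta=\frac1{\sqrt D}\begin{pmatrix}bS\\ \widetilde W\end{pmatrix},\qquad
\Gamma=\Theta\Sigma\Theta^\top+\begin{pmatrix}s^2\Omega&0\\0&0\end{pmatrix},\qquad
\mathcal L=\sum_{\mathcal B}\mathbb E_C|\Gamma^{-1/2}\Theta C_{\mathcal B}|^3 .
$$
The inverse is taken on the range of $\Gamma$. Let $\Theta_{\mathcal B}$ consist of the columns of $\Theta$ indexed by $\mathcal B$.

**Theorem 2.** Suppose in addition that $\mathbb E\,C_r^2=1$ for all $r$. There is a random variable $\delta(F)$ with $\mathbb E\,\delta\lesssim\varepsilon+\sqrt{m(N+D)}/D$ such that, for all $W\in\mathcal W_B$ and all $\widetilde W$,
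$$
d_k\big((\lambda,\nu),\mathcal N(0,\Gamma)\big)\le\delta(F)+O(\mathcal L).
$$
In particular, let $N\asymp D$, $B=O(1)$, $\Sigma\succeq c_0I$ and $0<\beta\le1$. Restrict the weights further by $\Gamma\succeq c_0I$ and $\max_{\mathcal B}\|\Theta_{\mathcal B}\|_{\rm HS}^2\le c_1(m/D)^\beta$. Then, with a constant depending also on these bounds,
$$
\mathbb E_F\sup d_k\big((\lambda,\nu),\mathcal N(0,\Gamma)\big)\lesssim(m/D)^{\beta/2}. \tag{3}
$$

At $\beta=1$, this raises the student exponent from $1/6$ to $1/2$. It also gives convergence for every $\beta>0$, whereas the exponent $3\beta/2-1$ requires $\beta>2/3$.

The exponent in (3) is optimal already for $\nu$. A normalized sum of $\lfloor(D/m)^\beta\rfloor$ random signs from different blocks has an atom of mass $\gtrsim(m/D)^{\beta/2}$.

### C. Lower Bounds

**Theorem 3.** Let $K=B=1$, $M=2$, $k=3$, and let $D$ be sufficiently large. Suppose that Assumption 2 holds and $\mathbb E[f(Z_0)(Z_0^3-3Z_0)]\ne0$. For every $m$, there is a law satisfying Assumption 1 with $\kappa=7$, $\Sigma=I$ and $\rho\equiv1$ for which the left side of (2) is $\gtrsim N^{-1/2}$. If $m\ge3$, it is also
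$$
\gtrsim\min\{1,\ m^{1/4}\sqrt N/D\}.
$$

Hence Theorem 1 is sharp for every $m$ when $N\asymp D$, and for every $N\ge D$ when $m\ge3$. The condition on $f$ holds for $\tanh$ and hardtanh, because the expectation equals $\mathrm{Cov}(f'(Z_0),Z_0^2)<0$. Theorem 3 is proved in Appendix C.

## V. Gaussian Equivalence under Dependent Distributions

The proof draws its randomness from $F$, as in the work of Sudakov and of Diaconis and Freedman on random projections [11]. We rotate the columns of $F$ through doubling angles, and each rotation converts part of the nonlinear remainder into noise. The cost of a rotation is bounded uniformly over the weights by the Maurey–Pisier rotation argument [12] and chaining. The standard facts (T1)–(T6) are stated in Appendix A.

### A. Reduction to the Nonlinear Remainder

Since $\varepsilon\ge D^{-1/2}$, we may assume that $\varepsilon\le1/2$ and that $D$ is large. We may also assume $f\in C^1$. Indeed, symmetric mollification preserves oddness and the Lipschitz bound, and $d_k$ is lower semicontinuous under weak convergence. The same semicontinuity makes the supremum in (2) measurable.

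Polar coordinates couple $\zeta$ and $Z_0$ with $\|\zeta-Z_0\|_2\lesssim D^{-1/2}$. Thus, on $J$, the coefficients $b_\rho,s_\rho$ lie within $O(D^{-1/2})$ of their Gaussian counterparts, which are Lipschitz in $\rho$. As $f$ is not linear, $s_\rho\gtrsim1$ on $J$.

Let $\mu$ be the law of $C$ restricted to $\{\rho\in J\}$, without renormalization. With $e=C/|C|$, put
$$
\varphi(x,C)=\phi_\rho(x\cdot e),\qquad \phi_\rho(z)=\frac{f(\rho z)-b_\rho\rho z}{s_\rho}.
$$
The function $\phi_\rho$ is odd, $|\phi_\rho'|\lesssim1$, $\mathbb E\phi_\rho(\zeta)^2=1$ and $\mathbb E[\zeta\phi_\rho(\zeta)]=0$.

Factor $W/\sqrt N=La$, where the rows of $a$ form an orthonormal basis of the row space of $W$. We treat each rank separately and continue to call it $K$. The columns of $a$ satisfy
$$
\sum_ia_ia_i^\top=I_K,\qquad |a_i|\le B/\sqrt N. \tag{4}
$$
Moreover, $LL^\top=\Omega$ and
$$
\lambda=b_\rho SC/\sqrt D+s_\rho LY,\qquad Y=\sum_ia_i\varphi(F_i,C).
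$$
Replacing $Y$ by $Z$ gives the law of $(\lambda^{\rm lin},\nu)$.

Every half-space condition on $(\lambda,\nu)$ can be written as $u\cdot Y\le\ell(C)$, with $|u|\in\{0,1\}$ and
$$
\ell\in\mathcal V=\mathrm{span}\{1,\ 1/s_\rho,\ C_r/s_\rho,\ b_\rho C_r/s_\rho:\ r\le D\}.
$$
A *test* $\tau$ consists of a matrix $a$ satisfying (4) and $k$ such pairs $(u_l,\ell_l)$. The set of tests does not depend on $F$. For a test, define
$$
\psi_\sigma(y,C)=P_Z\big(u_l\cdot(y+\sigma Z)\le\ell_l(C)\text{ for all }l\le k\big).
$$
Theorem 1 follows once we show that
$$
\mathbb E_F\sup_\tau\Big|\int[\psi_0(Y,C)-\psi_1(0,C)]\,d\mu\Big|\lesssim\varepsilon. \tag{5}
$$

### B. Function Correlation Bounds

For a scalar or vector function $\chi(x,C)$, define the random seminorm
$$
\mathsf N(\chi)=\sup_{\sum_i|v_i|^2\le1}\Big\|\sum_iv_i\cdot\chi(F_i,\cdot)\Big\|_{L^2(\mu)}.
$$
Call a scalar function *zonal* if, for each $C$, it depends on $x$ only through $x\cdot e$. Gradients in $x$ are tangential to $\mathbb S$.

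**Lemma 1.**

(a) If $w$ is zonal, even and centered in $x$, and $|w|\lesssim1$, then $\mathbb E\,\mathsf N(w)^2\lesssim1+N/D$.

(b) We have $\mathbb E\,\mathsf N(\nabla\varphi)^2\lesssim1/D+N\sqrt m/D^2$.

The proof is in Appendix B. Part (b) is the only place where Theorem 1 uses the blocks.

### C. Gradual Averaging of the Features

For $x\in\mathbb S$, let $x'$ be uniform on $\mathbb S\cap x^\perp$, and set $x(t)=x\cos t+x'\sin t$. If $x$ is uniform, then $(x(t),\dot x(t))$ has the law of $(x,x')$ for every $t$.

Let $\theta_j=2^j\varepsilon$, and let $n$ be the largest integer with $\theta_n\le1$. At step $j<n$ we use the angle $\alpha=\theta_j$. At step $n$ we use an independent random angle $\alpha$, distributed as the angle between two independent uniform points. This makes $x(\alpha)$ uniform given $x$. In both cases $\alpha\le2\pi\theta_j$.

Starting from $\varphi_0=\varphi$, define
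$$
\varphi_{j+1}(x,C)=\mathbb E[\varphi_j(x(\alpha),C)\mid x],\qquad
V_j(x,C)=\mathrm{Var}[\varphi_j(x(\alpha),C)\mid x],
$$
and let $\sigma_j^2(C)=\varepsilon^2+1-\mathbb E_x\varphi_j^2$. Then
$$
\sigma_0=\varepsilon,\qquad\varphi_{n+1}=0,\qquad\sigma_{n+1}^2=1+\varepsilon^2,\qquad\sigma_{j+1}^2-\sigma_j^2=\mathbb E_xV_j .
$$

**Lemma 2.** Uniformly in $j$ and in $\rho\in J$, the following hold.

(a) $|\nabla\varphi_j|\lesssim1$ and $\mathbb E\,\mathsf N(\nabla\varphi_j)^2\le\mathbb E\,\mathsf N(\nabla\varphi)^2$.

(b) Given $x$, the variable $\varphi_j(x(\alpha),C)-\varphi_{j+1}(x,C)$ has sub-Gaussian norm $O(\theta_j)$. Its variance $V_j$ is even and zonal.

(c) $\sigma_j\asymp\theta_j$.

*Proof.* (a) For $v\perp x$, differentiate along the rotations generated by $(vx^\top-xv^\top)/D$. Averaging commutes with rotations, so
$$
v\cdot\nabla\varphi_{j+1}(x,C)=\mathbb E[\Pi v\cdot\nabla\varphi_j(x(\alpha),C)\mid x],\qquad
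\Pi v=\frac{(vx^\top-xv^\top)x(\alpha)}D .
$$
Here $|\Pi v|\le|v|$, and $\Pi$ does not depend on $C$. Both claims follow by induction from Jensen's inequality, since the rotated matrix has the law of $F$.

(b) For $j<n$, the map $x'\mapsto\varphi_j(x(\theta_j),C)$ has gradient $O(\theta_j)$, so (T1) applies. For $j=n$, apply (T1) to the uniform point $x(\alpha)$. By symmetry every $\varphi_j$ is odd and zonal, so $V_j$ is even and zonal.

(c) Summing the variances in (b) gives $\sigma_j\lesssim\theta_j$. For $1\le j\le n$, (T4) gives $\mathbb E_x\varphi_j^2\le1-\frac12\sin^2\theta_{j-1}$, which yields the lower bound. The cases $j=0$ and $j=n+1$ are immediate. ∎

### D. The Cost of One Step

Set $Y_j=\sum_ia_i\varphi_j(F_i,C)$ and
$$
\Psi_{j,\tau}(F)=\int\psi_{\sigma_j}(Y_j,C)\,d\mu,\qquad
\Delta_j(F)=\sup_\tau|\Psi_{j,\tau}-\Psi_{n+1,\tau}|,\qquad
\Delta=\max_j\mathbb E\Delta_j .
$$

**Lemma 3.** For $0\le j\le n$,
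$$
\mathbb E\sup_\tau|\Psi_{j,\tau}-\Psi_{j+1,\tau}|\lesssim\varepsilon(\theta_j+\Delta)^{1/4}.
$$

*Proof.* Write $\theta=\theta_j$ and $\sigma=\sigma_j$.

*Step 1: localization near the faces.* Define
$$
\omega(y,C)=\sum_{l:\,u_l\ne0}\Big(1+\frac{(\ell_l(C)-u_l\cdot y)^2}{\theta^2}\Big)^{-1}.
$$
It satisfies $\omega\le k$ and
$$
\omega(y+z,C)\le2(1+|z|^2/\theta^2)\,\omega(y,C). \tag{6}
$$
For $p=1,2,3$, the tensor $\sigma^p\nabla_y^p\psi_\sigma$ is the expectation of a centered Hermite tensor in $Z$ times the indicator defining $\psi_\sigma$. That indicator is constant on the ball $|Z|<\min_{u_l\neq0}|\ell_l-u_l\cdot y|/\sigma$. Subtracting this constant and applying Markov's inequality gives
$$
|\nabla_y^p\psi_\sigma(y,C)|\lesssim\theta^{-p}\omega(y,C). \tag{7}
$$

We also claim that, for $j'\in\{j,j+1\}$ and every test,
$$
\int\omega(Y_{j'},C)^2\,d\mu\lesssim\theta+\Delta_{j'}. \tag{8}
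$$
By (6), the integrand is $\lesssim\mathbb E_Z\,\omega(Y_{j'}+\sigma_{j'}Z,C)$. The function $(1+t^2/\theta^2)^{-1}$ is an average of indicators of intervals. Each interval is a difference of two half-lines, and these correspond to tests because $\mathcal V$ contains the constants. Replacing $Y_{j'}+\sigma_{j'}Z$ by $\sigma_{n+1}Z$ therefore changes the integral by at most $2k\Delta_{j'}$. The resulting integral is $O(\theta)$, since $u_l\cdot Z$ has a bounded density. This proves (8).

*Step 2: rotation.* Rotate the columns independently, and write $F^t=(F_i(t\alpha_i))_i$ for $t\in[0,1]$. At each $t$, the position and velocity have the law of $(F,G)$, where $G=(\alpha_iF_i')_i$. Integrating along the path gives
$$
\mathbb E\sup_\tau|\Psi_{j,\tau}(F)-\Psi_{j,\tau}(F^1)|\le\mathbb E\sup_\tau|\langle G,\nabla\Psi_{j,\tau}(F)\rangle|. \tag{9}
$$
Fix $F$. By (T1), $G$ is a centered vector with sub-Gaussian norm $O(\theta)$. The $i$th component of the gradient is
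$$
\int\sigma^{-1}(a_i\cdot\xi_\tau)\,\nabla\varphi_j(F_i,C)\,d\mu,\qquad \xi_\tau(C)=\mathbb E_Z[Z\,1_{E_\tau}(C,Z)],
$$
where $E_\tau=\{(C,Z):u_l\cdot(Y_j+\sigma Z)\le\ell_l(C)\text{ for all }l\}$. This expression is bilinear in $(a,\xi)$. By duality, with $\mathsf N_j=\mathsf N(\nabla\varphi_j)$, its norm in $\mathbb R^{ND}$ is
$$
\lesssim\theta^{-1}\,\mathsf N_j\,\max_i|a_i|\;\|\xi\|_{L^2(\mu)}. \tag{10}
$$

Each $E_\tau$ is an intersection of $k$ nonnegativity sets of functions in one vector space. That space is spanned by $\mathcal V$, the $N$ functions $\varphi_j(F_i,\cdot)$ and the coordinates of $\sigma Z$, so it has dimension $O(N+D)$. Bessel's inequality gives $\|\xi_\tau-\xi_{\tau'}\|_2\le\|1_{E_\tau}-1_{E_{\tau'}}\|_2$. The matrices $a$ lie in a $KN$-dimensional cube of side $2B/\sqrt N$.

Divide the set of gradients by $B\mathsf N_j/(\theta\sqrt N)$. By (10) and (T3), the rescaled set has an $\eta$-net of size $(2/\eta)^{O(N+D)}$ for every $\eta\le1$. By (7) and (8), it lies in a ball about the origin of radius $O((\theta+\Delta_j)^{1/2})$.

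Now apply (T2), using $\sqrt{\log(2/\eta)}\lesssim\eta^{-1/2}$. The right side of (9) is at most a constant times
$$
B\sqrt{\frac{N+D}N}\;\mathbb E\big[\mathsf N_j(\theta+\Delta_j)^{1/4}\big]\lesssim\varepsilon(\theta+\Delta)^{1/4}. \tag{11}
$$
The last inequality uses the Cauchy–Schwarz and Jensen inequalities with Lemmas 1(b) and 2(a).

*Step 3: conversion into noise.* Given $F$ and $C$,
$$
\sum_ia_i\varphi_j(F_i^1,C)=Y_{j+1}+\sum_ia_i\eta_i .
$$
The $\eta_i$ are independent and centered, with variances $V_j(F_i,C)$ and sub-Gaussian norms $O(\theta)$.

Following Lindeberg, replace them one at a time by Gaussian variables of the same variances. Every intermediate sum has second moment $O(\theta^2)$. By (6), (7) and Taylor expansion to third order, the expectation of $\psi_\sigma$ changes by
$$
\lesssim\omega(Y_{j+1},C)\sum_i|a_i|^3\lesssim\omega(Y_{j+1},C)\,B/\sqrt N .
$$

The resulting Gaussian vector has covariance $(\mathbb E_xV_j)I+\theta^2\Lambda$, where
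$$
\Lambda=\sum_ia_ia_i^\top w(F_i,C),\qquad w=(V_j-\mathbb E_xV_j)/\theta^2 .
$$
Remove $\theta^2\Lambda$ by interpolating the covariance linearly. The derivative is half the expected Hessian of $\psi_\sigma$ paired with $\theta^2\Lambda$, so the cost is $\lesssim\omega(Y_{j+1},C)|\Lambda|$. After this step the expectation equals $\psi_{\sigma_{j+1}}(Y_{j+1},C)$.

By (4), each entry of $\Lambda$ has $L^2(\mu)$ norm at most $B\,\mathsf N(w)/\sqrt N$. Integrating over $C$ and using (8), we obtain
$$
\sup_\tau\big|\mathbb E[\Psi_{j,\tau}(F^1)\mid F]-\Psi_{j+1,\tau}(F)\big|\lesssim\frac B{\sqrt N}(1+\mathsf N(w))(\theta+\Delta_{j+1})^{1/2}.
$$
By Lemma 1(a), the right side has expectation $\lesssim\varepsilon(\theta+\Delta)^{1/2}$. Together with (9) and (11), this proves the lemma. ∎

### E. Proof of Theorem 1

Summing Lemma 3 over the steps gives
$$
\Delta\lesssim\varepsilon\big(1+\Delta^{1/4}\log(1/\varepsilon)\big).
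$$
Since $\Delta\le1$, we first get $\Delta\lesssim\varepsilon\log(1/\varepsilon)$. Substituting this back gives $\Delta\lesssim\varepsilon$.

It remains to remove the initial noise, by the classical smoothing argument. Fix $F$ and a test, and add a constant $z_l$ to each $\ell_l$ with $u_l\ne0$. Let $H(z)$ be the integral in (5) for the shifted test. It is a coordinatewise nondecreasing function minus a function that is $k$-Lipschitz in the maximum norm. By the definition of $\Delta_0$,
$$
\big|\mathbb E_ZH\big(z-\varepsilon(u_l\cdot Z)_l\big)\big|\le\Delta_0\qquad\text{for all }z .
$$
Choose $c$ with $P(|Z|\le c)=3/4$, and apply this bound at $z\pm c\varepsilon\mathbf 1$. Monotonicity gives
$$
\Delta_0\ge\tfrac34\big(\pm H(z)-2ck\varepsilon\big)-\tfrac14\sup|H| .
$$
Hence $\sup|H|\le2\Delta_0+3ck\varepsilon$, which proves (5). ∎

### F. Asymptotic Gaussianity and Covariance

*Proof of Theorem 2.* Take $J=[1/2,2]$. Standardization and block independence give
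$$
\mathbb E(\rho^2-1)^2\le D^{-2}\sum_{\mathcal B}\mathbb E|C_{\mathcal B}|^4\le\kappa^4m/D .
$$
Thus $P(\rho\notin J)\lesssim m/D$ and $\|\rho-1\|_2\lesssim\sqrt{m/D}$.

Note that $SC/\sqrt D=LaU$. Given $C$ with $\rho\in J$, the total variation distance between $b_\rho aU+s_\rho Z$ and $b\,aU+sZ$ is
$$
\lesssim(|\rho-1|+D^{-1/2})(1+|aU|).
$$
We have $\|aU\|_2\lesssim\|F\|_{\rm op}/\sqrt D$ uniformly in $a$. Replacing $(b_\rho,s_\rho)$ by $(b,s)$ therefore costs $O\big(\sqrt{m/D}\,(1+\|F\|_{\rm op}/\sqrt D)\big)$. Let $\delta(F)$ be this cost plus the supremum in (2). Theorem 1 and (T1) give the stated bound on $\mathbb E\delta$.

The vector obtained is $\sum_{\mathcal B}\Theta C_{\mathcal B}+(s\Omega^{1/2}Z,0)$, which has covariance $\Gamma$. Split its Gaussian term into many independent pieces, so that their total third moment tends to zero. Then (T5) bounds its distance from $\mathcal N(0,\Gamma)$ by $O(\mathcal L)$.

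For (3), put $r_{\mathcal B}=\|\Gamma^{-1/2}\Theta_{\mathcal B}\|_{\rm HS}$. Assumption 1 gives $\mathcal L\le\kappa^3\sum r_{\mathcal B}^3$. Since $\Gamma\succeq c_0\Theta\Theta^\top$, we have $\sum r_{\mathcal B}^2\le(K+M)/c_0$. Therefore $\mathcal L\lesssim\max r_{\mathcal B}\lesssim(m/D)^{\beta/2}$. ∎

## VI. Discussion

### A. Nonlinearities That Are Not Odd

For whitened inputs, the method also covers feature maps such as ReLU.

**Proposition 4.** Let $\Sigma=I$ and $N\ge D$, and assume only that $f$ is Lipschitz and not affine. Put $\bar f_\rho=\mathbb Ef(\rho\zeta)$. Subtract $\bar f_\rho^{\,2}$ from $s_\rho^2$, and add $\bar f_\rho W\mathbf 1/\sqrt N$ to $\lambda^{\rm lin}$. Then (2) holds with $\varepsilon=B\sqrt{mN}/D$.

*Proof.* Subtract $\bar f_\rho$ in the numerator of $\phi_\rho$, and add $\bar f_\rho/s_\rho$ to $\mathcal V$. Parity then matters only in Lemma 1, where $w$ and $\phi_\rho'$ each acquire a bounded multiple of $x\cdot e$.

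In part (a), this term is harmless because $\mathsf N(x\cdot e)^2\lesssim\|F\|_{\rm op}^2/D$.

In part (b), we may take $v_i\perp F_i$. The new term is a bounded multiple of $C^\top AC/D$, where $A=\sum_iF_iv_i^\top$ has trace zero and $\|A\|_{\rm HS}\le\|F\|_{\rm op}$. Thus $C^\top AC$ is centered. As in [19], split it by blocks. The off-diagonal blocks contribute variance at most $2\|A\|_{\rm HS}^2$. By its singular value decomposition, a diagonal block contributes at most $\kappa^4m\|A_{\mathcal{BB}}\|_{\rm HS}^2$. Hence $\mathbb E\,\mathsf N(\nabla\varphi)^2\lesssim mN/D^2$, and the rest of the proof is unchanged. ∎

### B. Scope and Limitations

The linear part of the preactivations retains information about the latent law. For $W_i=\operatorname{sign}F_{1i}$ and $N\asymp D$, the coordinate $C_1$ enters $SC/\sqrt D$ with a coefficient of order one. This is why Theorem 2 contains $\mathcal L$.

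Likewise, standardization does not allow $\Sigma$ to be replaced by $I$ uniformly over the weights. If the blocks are pairs with correlation $r$ and $\widetilde W=(1,\dots,1)$, then $\mathrm{Var}\,\nu=1+r$.

Our theorems use random features and eight moments, while the bounds of [10] for the linear statistics $U$ and $\nu$ allow fixed features and four moments. Our bounds apply to the output of any training algorithm as long as it lies in $\mathcal W_B$. We do not prove that SGD stays in this set, and we make no claim about convergence of its trajectories.

## VII. Conclusion

The two parts of a student preactivation become Gaussian for different reasons. The linear part is averaged by the independent blocks, at rate $(m/D)^{1/2}$. The nonlinear part is averaged by the random features, at rate $m^{1/4}\sqrt N/D$, and needs no independence among the latent coordinates. Both rates are optimal. It remains to find deterministic conditions on $F$ that give the second rate.

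## Appendix A: Standard Tools

**(T1)** On a sphere of radius $\sqrt D$ in $\mathbb R^D$ or $\mathbb R^{D-1}$, a centered function with gradient at most $L_0$ has sub-Gaussian norm $O(L_0)$. Also, $\mathbb E\|F\|_{\rm op}^2\lesssim N+D$ [14, Chs. 4–5].

**(T2)** If $G$ is a centered vector with sub-Gaussian norm at most $\theta$ and $0\in T$, then
$$
\mathbb E\sup_{t\in T}|\langle G,t\rangle|\lesssim\theta\int_0^{\operatorname{diam}T}\sqrt{\log n_T(\eta)}\,d\eta,
$$
where $n_T(\eta)$ is the Euclidean covering number. This is Dudley's inequality [14, Ch. 8].

**(T3)** As $v$ ranges over a $d$-dimensional space of functions, the sets $\{v\ge0\}$ have VC dimension at most $d$. For $\eta\le1$, their indicators have an $\eta$-net of size $(2/\eta)^{O(d)}$ in $L^2$ of any measure of mass at most one [14, 15]. Products of nets give the same bound for intersections of $k$ such sets.

**(T4)** The normalized Gegenbauer polynomials are $G_d(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^d$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Averaging over $x(\theta)$ multiplies spherical harmonics of degree $d$ by $G_d(\cos\theta)$. If $u_d,w_d$ are the coefficients of $u,w$ in the orthonormal polynomials of $\zeta$, then
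$$
\mathbb E_x[u(x\cdot e)w(x\cdot e')]=\sum_du_dw_dG_d(e\cdot e').
$$
See [16, Ch. 2]. The integral formula gives $|G_d(t)|\le\mathbb E(t^2+(1-t^2)\xi^2)^{p/2}$ for $d\ge p$. Hence, for $D\ge3$,
$$
|G_d(t)|\lesssim(t^2+1/D)^{p/2}\quad(d\ge p,\ p\le4),\qquad G_d(\cos\theta)^2\le1-\tfrac12\sin^2\theta\quad(d\ge1).
$$

**(T5)** Let $X_i\in\mathbb R^d$ be independent and centered, with total covariance $I$. On every convex set, the law of $\sum X_i$ differs from $\mathcal N(0,I)$ by at most $(42d^{1/4}+16)\sum\mathbb E|X_i|^3$ [17].

**(T6)** A polynomial $Q$ of degree $d$ in independent signs or standard Gaussians satisfies $\|Q\|_p\le(p-1)^{d/2}\|Q\|_2$ for $p\ge2$ [18].

## Appendix B: Function Correlation Decomposition

We prove Lemma 1. Separating low Gegenbauer degrees from a nearly diagonal remainder is standard in the analysis of random features [13].

### 1. A Gram Matrix Bound

For a function $\chi(x,C)$, define
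$$
\|\chi\|_*=\sup_{x\in\mathbb S,\,|v|=1}\|v\cdot\chi(x,\cdot)\|_{L^2(\mu)},\qquad
\mathcal K_\chi(C,C')=\mathbb E_x[\chi(x,C)\cdot\chi(x,C')].
$$
Then
$$
\mathbb E\,\mathsf N(\chi)^2\le\|\chi\|_*^2+N\|\mathcal K_\chi\|_{L^2(\mu\otimes\mu)}. \tag{B1}
$$
Indeed, $\mathsf N(\chi)^2$ is the operator norm of the matrix with blocks $\int\chi(F_i,C)\chi(F_j,C)^\top d\mu$. Its block diagonal has norm at most $\|\chi\|_*^2$. Each other block has expected squared Hilbert–Schmidt norm $\|\mathcal K_\chi\|_2^2$. The same proof applies to the full law of $C$.

Write $q=e\cdot e'$. Assumption 1 gives
$$
\|v\cdot e\|_{L^8(\mu)}\lesssim|v|/\sqrt D,\qquad\|q\|_{L^8(\mu\otimes\mu)}\lesssim D^{-1/2}. \tag{B2}
$$

In Lemma 1(a), the function $w$ contains only degrees $d\ge2$. Hence $|\mathcal K_w|\lesssim q^2+1/D$ by (T4), and (B1) proves the claim.

### 2. Reduction to a Cubic Tensor

The vector $\nabla\varphi$ is the projection of $\phi_\rho'(x\cdot e)e$ onto $x^\perp$. Dropping the projection can only increase $\mathsf N$. Expand the even function $\phi_\rho'$ as
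$$
\phi_\rho'(z)=h_0+h_2(z^2-1)+h(z),
$$
where $h$ is orthogonal to polynomials of degree at most two under the law of $\zeta$. Then $|h_2|+\|h\|_2\lesssim1$ and $|h(z)|\lesssim1+z^2$.

The density of $\zeta$ is proportional to $(1-z^2/D)^{(D-3)/2}$. Integration by parts gives
$$
\mathbb E[(1-\zeta^2/D)\phi_\rho'(\zeta)]=(1-1/D)\,\mathbb E[\zeta\phi_\rho(\zeta)]=0 .
$$
Thus $|h_0|\lesssim1/D$, and $\mathsf N(h_0e)^2\lesssim N/D^3$.

For $\chi=h(x\cdot e)e$, Hölder's inequality and (B2) give $\|\chi\|_*^2\lesssim1/D$. By (T4), $|\mathcal K_\chi|\lesssim|q|(q^2+1/D)^{3/2}$. Hence (B1) gives $\mathbb E\,\mathsf N(\chi)^2\lesssim1/D+N/D^2$.

For the term with $h_2$, put $\mathsf H(x)=xx^\top-I$ and $\mathsf H_i=\mathsf H(F_i)$. To a third-order tensor $T(C)$, associate the vector function
$$
\chi_T(x,C)_r=D^{-3/2}\sum_{r_1,r_2}T_{r_1r_2r}(C)\,\mathsf H_{r_1r_2}(x).
$$
The term in question is $h_2\rho^{-3}\chi_T$ with $T=C^{\otimes3}$. We drop the bounded factor and enlarge $\mu$ to the full law of $C$. Hölder's inequality gives $\|\chi_{C^{\otimes3}}\|_*^2\lesssim1/D$.

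We will use the spherical identities
$$
\mathbb E\langle\mathsf H,A\rangle^2\le2\|A\|_{\rm HS}^2,\qquad\|\mathsf H\|_{\rm HS}\le D,\qquad\mathsf H^2=(D-2)xx^\top+I. \tag{B3}
$$

### 3. Decomposition over Blocks

Let $T_0$ be the sum of $C_{\mathcal B_1}\otimes C_{\mathcal B_2}\otimes C_{\mathcal B_3}$ over ordered triples of distinct blocks. Set
$$
X_2=\sum_{\mathcal B}C_{\mathcal B}^{\otimes2}-\Sigma,\qquad X_3=\sum_{\mathcal B}C_{\mathcal B}^{\otimes3}.
$$
Write $[A\otimes C]$ for the sum over the three positions of $C$. Inclusion–exclusion gives
$$
C^{\otimes3}=T_0+[\Sigma\otimes C]+T_1,\qquad T_1=[X_2\otimes C]-2X_3 .
$$
We bound the three parts in turn, always with $\sum_i|v_i|^2\le1$.

*Distinct blocks.* Terms involving different sets of three blocks are orthogonal, so $\mathbb E\langle A,T_0\rangle^2\le6\kappa^6\|A\|_{\rm HS}^2$. Taking $A=\sum_i\mathsf H_i\otimes v_i$ gives
$$
\mathsf N(\chi_{T_0})^2\lesssim D^{-3}\big\|(\langle\mathsf H_i,\mathsf H_j\rangle)_{ij}\big\|_{\rm op}.
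$$
By (B3), the diagonal entries are at most $D^2$, and the others have second moment at most $2D^2$. Hence $\mathbb E\,\mathsf N(\chi_{T_0})^2\lesssim1/D+N/D^2$ and $\|\chi_{T_0}\|_*^2\lesssim1/D$.

*Linear terms.* The tensor $[\Sigma\otimes C]$ produces the linear form in $C$ with coefficient vector
$$
D^{-3/2}\sum_i\big(\langle\mathsf H_i,\Sigma\rangle v_i+2\mathsf H_i\Sigma v_i\big).
$$
Its squared norm is $\lesssim D^{-3}\big(\sum_i\langle\mathsf H_i,\Sigma\rangle^2+\|\sum_i\mathsf H_i^2\|_{\rm op}\big)$. By (B3) and (T1), this has expectation $\lesssim1/D+N/D^2$. For a single column it is always $O(1/D)$.

*Remainder.* The triangle inequality now gives $\|\chi_{T_1}\|_*^2\lesssim1/D$. Let $\mathcal M=\mathbb E[T_1\otimes T_1]$, viewed as a positive semidefinite matrix. By (B3),
$$
\mathcal K_{\chi_{T_1}}(C,C')=D^{-3}\langle T_1(C),\mathcal A\,T_1(C')\rangle
$$
for a fixed operator $0\preceq\mathcal A\preceq2I$. Therefore
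$$
\|\mathcal K_{\chi_{T_1}}\|_2=D^{-3}\sqrt{\operatorname{tr}(\mathcal{MAMA})}\le2D^{-3}\|\mathcal M\|_{\rm HS}.
$$
The tensor $T_1$ is a sum of four terms, so $\mathcal M$ is dominated by four times the sum of their second-moment matrices. With primes denoting an independent copy, it follows that
$$
\|\mathcal M\|_{\rm HS}\lesssim\|\langle X_2,X_2'\rangle\,C\cdot C'\|_2+\|\langle X_3,X_3'\rangle\|_2. \tag{B4}
$$

Assumption 1 gives $\|C_{\mathcal B}\cdot C_{\mathcal B}'\|_8\le\kappa^2|\mathcal B|^{1/2}$. The last term of (B4) is thus $\lesssim\sum|\mathcal B|^{3/2}\le D\sqrt m$.

The variable $\langle X_2,X_2'\rangle$ is a sum of independent terms. Each is $(C_{\mathcal B}\cdot C_{\mathcal B}')^2$ centered in both arguments, and has $L^4$ norm $O(|\mathcal B|)$. Expanding the fourth power gives
$$
\|\langle X_2,X_2'\rangle\|_4\lesssim\Big(\sum_{\mathcal B}|\mathcal B|^2\Big)^{1/2}\le\sqrt{mD}.
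$$
Since $\|C\cdot C'\|_4\lesssim\sqrt D$, we conclude that $\|\mathcal M\|_{\rm HS}\lesssim D\sqrt m$.

By (B1), $\mathbb E\,\mathsf N(\chi_{T_1})^2\lesssim1/D+N\sqrt m/D^2$. Adding the contributions proves Lemma 1(b). ∎

## Appendix C: Derivation of the Lower Bounds

### 1. The Latent Law

Let $p$ be the largest integer with $m'=\binom p2\le m$. Take $\lfloor D/m'\rfloor$ independent blocks of the form $(\epsilon_r\epsilon_{r'})_{r<r'\le p}$, where the $\epsilon_r$ are independent signs. Fill the remaining coordinates with independent signs.

Then $\mathbb EC=0$, $\Sigma=I$ and $\rho=1$, and (T6) gives $\kappa=7$. The law of $C$ is uniform on a subgroup of $\{\pm1\}^D$. For $m\ge3$, counting triangles gives
$$
\mathbb E(C\cdot C')^3=\lfloor D/m'\rfloor\,p(p-1)(p-2)\asymp D\sqrt m. \tag{C1}
$$

We use student weights $W\in\{\pm1\}^N$ and the teacher rows $b_1S$ and $F_1^\top$. Writing $\phi=\phi_1$, we have $\nu_2=U_1$ and
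$$
\frac{\lambda-\nu_1}{s_1}=Y=\frac1{\sqrt N}\sum_iW_i\phi(U_i),\qquad\frac{\lambda^{\rm lin}-\nu_1}{s_1}=Z .
$$
Let $d^*(F)$ denote the supremum in (2).

### 2. The Term $N^{-1/2}$

As $D\to\infty$, $\phi$ converges locally uniformly to a nonzero, continuous, odd function. Hence there is a fixed closed interval $I$ with $P(\zeta\in I)\gtrsim1$ on which $0<c\le\phi\le1$.

The weights $(\pm1,1,\dots,1)$ give $Y_\pm=Y'\pm\phi(U_1)/\sqrt N$. Both choices have the same comparison probability $P(Z\le z,\,U_1\in I)$. Therefore
$$
12\,d^*(F)\ge\int_{-3}^3\big[P(Y_-\le z,U_1\in I)-P(Y_+\le z,U_1\in I)\big]dz\ge\frac{2c}{\sqrt N}P(|Y'|\le2,\,U_1\in I).
$$
Now average over $F$. Given $C$, the variables $Y'$ and $U_1$ are independent, $U_1$ has the law of $\zeta$, and $\mathbb EY'^2\le1$. Chebyshev's inequality gives $\mathbb E\,d^*\gtrsim N^{-1/2}$.

### 3. The Term $m^{1/4}\sqrt N/D$

Let $m\ge3$ and $\bar\varphi(x)=\mathbb E_C\varphi(x,C)$. By (T4), the degree-$d$ component $\bar\varphi_d$ has squared norm $\hat\phi_d^{\,2}\,\mathbb EG_d(q)$, where $\hat\phi_d$ are the coefficients of $\phi$. Only odd $d\ge3$ occur, and the hypothesis on $f$ gives $|\hat\phi_3|\gtrsim1$ for large $D$.

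We have $G_3(t)=((D+2)t^3-3t)/(D-1)$ and $\mathbb Eq=0$. Thus (C1) gives $\|\bar\varphi_3\|_2^2\asymp\sqrt m/D^2$. The higher degrees contribute $O(D^{-2})$ in total, by (T4) and (B2). Hence
$$
\|\bar\varphi\|_2\asymp\|\bar\varphi_3\|_2\asymp m^{1/4}/D .
$$

Since $\bar\varphi_3$ is a homogeneous cubic, (T6) and polar coordinates give $\|\bar\varphi_3\|_4\lesssim\|\bar\varphi_3\|_2$. By Hölder's inequality,
$$
\|\bar\varphi_3\|_2^2=\langle\bar\varphi,\bar\varphi_3\rangle\le\|\bar\varphi\|_1^{1/2}\|\bar\varphi\|_2^{1/2}\|\bar\varphi_3\|_4 ,
$$
so $\|\bar\varphi\|_1\asymp m^{1/4}/D$.

Choose $W_i=\operatorname{sign}\bar\varphi(F_i)$, with $\operatorname{sign}0=1$. The function $\bar\varphi$ is invariant under the subgroup that supports $C$. Given $C$, the variables $W_i\phi(U_i)$ are therefore i.i.d., with a law that does not depend on $C$. They have mean $\|\bar\varphi\|_1$, second moment one and bounded third absolute moment.

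By (T5), with $\Phi$ the standard normal distribution function,
$$
\mathbb E\,d^*\ge\tfrac12-P_{F,C}(Y\le0)\ge\tfrac12-\Phi\big(-\sqrt N\|\bar\varphi\|_1\big)-O(N^{-1/2}).
$$
The last term is $O(\mathbb E\,d^*)$ by the previous subsection. Moving it to the left side proves Theorem 3. ∎
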